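# A first order gradient projection method for nonconvex control of nondegenerate diffusions with expected state constraints at all times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimal control problems with adapted controls in the drift and the diffusion. A vector of expected values of the state must lie in a closed convex set at every time, and its time integral in another. No convexity in the state is required. We assume smooth data that are bounded in the state, uniformly elliptic noise, a unique nondegenerate interior minimizer of the Hamiltonian, an independence condition and Slater's condition. The dual gradient is first shown to be Lipschitz and strongly monotone in the integrated multiplier. It follows that the optimal control and the multiplier are unique and that, for first order constraints, the multiplier has a bounded density apart from a terminal atom. A gradient projection method is then constructed and discretized by the Euler scheme or a lattice scheme. For suitable mesh-independent parameters it converges globally, at a mesh-independent linear rate, to a first order approximation of the feedback and of the integrated multiplier, in $L^2$ in time. This order is sharp, and nothing is assumed about the set of active times.

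## 1 Introduction

This paper concerns the numerical solution of stochastic optimal control problems (SOCPs) in which expected values of the state are constrained at every time. Fix $T>0$ and a filtered probability space carrying a $d$-dimensional Brownian motion $W$. The problem is

$$\min_{u\in\mathcal U}\ J(u):=\mathbb E\Big[\int_0^T f(t,y_t^u,u_t)\,dt+k(y_T^u)\Big].\tag{1.1}$$

The set $\mathcal U$ consists of the square integrable, progressively measurable processes with values in a closed convex set $U\subset\mathbb R^m$ with nonempty interior. The state solves

$$dy^u_t=b(t,y^u_t,u_t)\,dt+\sigma(t,y^u_t,u_t)\,dW_t,\qquad y^u_0=y^0\in\mathbb R^d.\tag{1.2}$$

With $G^u(t):=\mathbb E[g(t,y_t^u)]\in\mathbb R^M$, the constraints are

$$G^u(t)\in K\quad\text{for all }t\in[0,T],\qquad \int_0^TG^u(t)\,dt\in K_0.\tag{1.3}$$

Here $K,K_0\subset\mathbb R^M$ are arbitrary closed convex sets, and either may be the whole space.

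Constraints of this kind limit expected losses or inventories, or the moments of a large population. Expectation constraints have been studied by dynamic programming with an additional martingale state [3, 4] and by the maximum principle [12]. Their numerical analysis meets two difficulties. Nonlinear dynamics make the problem nonconvex in the control process, and the multiplier of the first constraint in (1.3) is a measure in time.

Building on [13], Wang and Liu [24] gave a gradient projection method for an expected integral constraint, with first order estimates for the control and the multiplier. Their analysis needs deterministic controls and an affine drift, and it takes Lipschitz continuity and strong monotonicity of $J'$ as hypotheses. Feedback controls appear there only in an experiment. For adapted controls and finitely many expectation constraints, Pfeiffer, Tan and Zhou [21] proved duality and transferred convergence rates from unconstrained problems to the constrained optimal value. Their assumptions are much weaker than ours, and the rates they list range from $1/10$ to $1/2$. These rates do not concern the control or the multiplier.

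For a constraint imposed at all times, Daudin [7] and Chaintron and Conforti [5] proved that the multiplier has a bounded density in the open time interval. They allow a scalar constraint that is nonlinear in the law, but only the drift is controlled and no discretization is considered. Controlled diffusion is treated in [6] for a terminal constraint. In deterministic control, Hager [14] used an integrated multiplier to approximate the dual of convex problems, and proved Lipschitz regularity in [15]. Dontchev and Hager [8] obtained a local first order estimate for the Euler scheme, under coercivity of the Lagrangian and independence of the active constraints.

We show that, for adapted controls and nondegenerate noise, the two hypotheses of [24] can be *proved*, provided that they are stated for the integrated multiplier $\Lambda$ instead of the control. It is classical that such problems are convex in the law of the process [11]. The new point is a two-sided quantitative estimate for the dual gradient (Theorem 2.2). Under Assumptions 2.1–2.4 it has the following consequences.

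- The optimal control is unique and is a feedback, and the multiplier is unique (Theorem 2.3). For first order constraints the feedback is Lipschitz and the multiplier has a bounded density on $[0,T)$ (Theorem 2.4). The diffusion may be controlled.
- With time step $h$ and suitable mesh-independent parameters, the $j$-th iterate of our method has error $O(q^j+h)$, where $q<1$ is independent of $h$ (Theorem 4.3). This holds for the feedback, the integrated multiplier, the cost and the constraints. The constraints may have any order and may outnumber the controls.
- After $O(\log(1/h))$ unconstrained dynamic programming sweeps one obtains a control that satisfies (1.3) exactly and is $O(h)$-optimal (Corollary 4.4). All solutions of the discretized constrained problem are also first order accurate (Corollary 4.5).

To our knowledge these are the first error estimates for the control and the multiplier of a nonconvex SOCP constrained at all times. They do not contain those of [24], which allow degenerate noise and a drift of linear growth.

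Section 2 establishes the monotonicity estimate and the optimality system. Section 3 introduces the method and discretizes the multiplier. Section 4 gives the fully discrete scheme and its error estimates, and Section 5 contains examples.

## 2 Optimality condition system

We use the following notation.

- $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(0,T;\mathbb R^M)$, and $\|v\|_{2,\infty}^2:=\int_0^T\sup_x|v(t,x)|^2dt$.
- $\|\cdot\|_{s}$ is the norm of the Hölder space $C_b^{s}(\mathbb R^d)$, and $D$ is the derivative in $x$.
- $a:=\frac12\sigma\sigma^\top$, $\ \mathcal A^u\phi:=b\cdot D\phi+a:D^2\phi$ and $\mathcal H(t,x,u,p,A):=f+b\cdot p+a:A$.
- $\mathcal V_B$ is the set of right-continuous $\Lambda:[0,T)\to\mathbb R^M$ with $\sup|\Lambda|+\operatorname{Var}\Lambda\le B$.
- $c$ and $C$ are positive constants that do not depend on the mesh, the iteration or the particular $\Lambda\in\mathcal V_B$.

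**Assumption 2.1 (data).** The functions $b,\sigma,f,g$ and all their $(t,x)$-derivatives are continuous, and the $(t,x)$-derivatives of positive order are bounded. Moreover $k\in C_b^\infty$ and
$$|\sigma|\le C_0,\quad a\ge c_0I,\quad |b|\le C_0(1+|u|),\quad c_0|u|^2-C_0\le f\le C_0(1+|u|^2).$$
For $u$ in any compact subset of $\operatorname{int}U$, the functions $b,\sigma,f$ are smooth in $(t,x,u)$ with bounded derivatives.

**Assumption 2.2 (Legendre condition).** For every $B$ there are $c>0$ and a compact subset of $\operatorname{int}U$ with the following property. If $|p|+|A|\le B$, then $\mathcal H(t,x,\cdot,p,A)$ has a minimizer $\hat u$ in that subset, and $\mathcal H(u)\ge\mathcal H(\hat u)+c|u-\hat u|^2$ for all $u\in U$.

**Assumption 2.3 (independence).** Put $g_i^0=g_i$ and $g_i^{l+1}=(\partial_t+\mathcal A^u)g_i^l$. For each $i$ there is an order $r_i\ge1$ such that $g_i^l$ does not depend on $u$ for $l<r_i$. Write $\bar g_i:=g_i^{r_i-1}$ and $\gamma_i:=g_i^{r_i}$. For each $t\in[0,T]$ and $\theta\in\mathbb R^M\setminus\{0\}$ there is a point $x$ such that $\partial_u(\theta\cdot\gamma)(t,x,u)\ne0$ for all $u\in\operatorname{int}U$.

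**Assumption 2.4 (Slater's condition).** There are $\bar u\in\mathcal U$ and $\eta>0$ such that $K$ contains the closed $\eta$-ball about each $G^{\bar u}(t)$, and $K_0$ contains the closed $\eta$-ball about $\int_0^TG^{\bar u}dt$.

These assumptions hold throughout. Assumption 2.3 asks for only one point $x$, which may depend on $t$ and $\theta$. If $b=b_0(t,x)+u$, it holds whenever $1,g_1(t,\cdot),\dots,g_M(t,\cdot)$ are linearly independent for each $t$.

We use five classical facts about uniformly elliptic operators on $\mathbb R^d$.

- **(F1)** Suppose that the control set is compact and that the data and all their $(t,x)$-derivatives are bounded. Then the Bellman equation has a solution in $C_b^{1+\alpha/2,2+\alpha}$ for some $\alpha>0$, and it is the value function [16, §6.4], [10, §IV.4].
- **(F2)** Suppose that $\inf_u\{a^u:D^2w+\phi^u\}=0$, with $a^u$ uniformly bounded in $C^1$. Then $\|w\|_{2+\alpha}\le C(\|w\|_\infty+\sup_u\|\phi^u\|_\alpha)$ for all small $\alpha>0$ [22].
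- **(F3)** For small $\alpha>0$, the evolution operators of $\partial_t+a:D^2+b\cdot D$ are bounded on $C_b^\alpha$. The bound depends only on $\alpha,d,T$, the ellipticity constants and $\sup|b|$. This follows from the interior estimate of [18], applied to the solution minus a constant at the parabolic distance from the terminal time.
- **(F4)** Let $a,b$ be measurable in $t$ and bounded in $C_b^{l+\alpha}$. Then the Cauchy problem $\partial_tz+a:D^2z+b\cdot Dz+\phi=0$ is uniquely solvable, and $\sup_t\|z(t)\|_{l+2+\alpha}\le C(\|z(T)\|_{l+2+\alpha}+\sup_t\|\phi(t)\|_{l+\alpha})$ [17].
- **(F5)** If $a,b$ are bounded and Lipschitz in $x$, the transition density is at least $c\,t^{-d/2}e^{-C|x-y^0|^2/t}$ for $0<t\le T$ [1].

For $\ell\in\mathbb R^M$, adding $\ell\cdot\gamma$ to $\mathcal H$ shifts $(p,A)$ by the first two derivatives of $\ell\cdot\bar g$ and adds a term independent of $u$. Hence $\mathcal H+\ell\cdot\gamma$ has a unique minimizer $\hat u(t,x,p,A,\ell)$, with the quadratic growth of Assumption 2.2. By the implicit function theorem, $\hat u$ is smooth, with bounded derivatives for bounded $(p,A,\ell)$. For $\Lambda\in\mathcal V_B$ consider

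$$\partial_tw+\min_{u\in U}\{\mathcal A^uw+f+\Lambda(t)\cdot\gamma\}=0,\qquad w(T)=k.\tag{2.1}$$

The estimates for this equation must not depend on a modulus of continuity of $\Lambda$.

**Lemma 2.1.** *Equation (2.1) has a solution $w^\Lambda$ such that every $D^lw^\Lambda$, $l\ge0$, is bounded and Lipschitz in $t$, uniformly for $\Lambda\in\mathcal V_B$. The equation holds with the right derivative in $t$.*

*Proof.* Suppose first that $\Lambda$ is smooth, and put $F=f+\Lambda\cdot\gamma$.

**Step 1.** Fix $u_0\in U$, intersect $U$ with a large ball, and let $w$ be given by (F1). The bounds in this step do not depend on the ball.

The function $\gamma$ and its $(t,x)$-derivatives are $O(1+|u|)$. Hence $F\ge\frac{c_0}2|u|^2-C$. Comparison with $u_0$ shows that $|w|\le C$ and that only controls with $\mathbb E\int|u|^2dt\le C$ matter, whatever the starting point. For such a control process, the first two derivatives of the state in its starting point have bounded moments. Since $|DF|+|D^2F|\le C(1+|u|)$, the cost has two bounded derivatives in the starting point. Taking the infimum gives $|Dw|\le C$ and $D^2w\le CI$.

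Insert $u_0$ in (2.1). This gives $a(t,x,u_0):D^2w\ge-C-\partial_tw$, and therefore
$$|D^2w(t,x)|\le C(1+\kappa(t)),\qquad \kappa(t):=\|\partial_tw(t)\|_\infty .$$
By coercivity of $F$, the minimizers in (2.1) satisfy $|u|^2\le C(1+\kappa(t))$.

Subtract the equations at times $t$ and $t-\epsilon$, using the minimizer of each as a competitor in the other. The quotient $(w(t)-w(t-\epsilon))/\epsilon$ is then a subsolution of one linear parabolic equation and a supersolution of another. Neither equation has a zero order term, and both sources are bounded by $C(1+|\Lambda'(t)|)(1+\kappa(t))+o(1)$. Since $\kappa(T)\le C$, the maximum principle gives, as $\epsilon\to0$,
$$\kappa(t)\le C+C\int_t^T(1+|\Lambda'|)(1+\kappa)\,ds .$$
Gronwall's inequality and $\int|\Lambda'|\le B$ bound $\kappa$, and hence $D^2w$. The minimizers over $U$ therefore lie in a fixed compact set, so $w$ solves (2.1) once the ball is large enough.

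**Step 2.** The minimized Hamiltonian is smooth, so $w\in C_b^\infty$ by Schauder theory. Let $u^\Lambda:=\hat u(t,x,Dw,D^2w,\Lambda(t))$. The function $z=\partial_tw$ solves $\partial_tz+\mathcal A^{u^\Lambda}z+\phi=0$, where
$$\phi=\big[\partial_tb\cdot Dw+\partial_ta:D^2w+\partial_tf+\Lambda\cdot\partial_t\gamma+\Lambda'\cdot\gamma\big]_{u=u^\Lambda}.$$
Step 1 gives $\|\phi(t)\|_\alpha\le C(1+|\Lambda'(t)|)(1+\|w(t)\|_{2+\alpha})$. At fixed $t$, equation (2.1) is an elliptic Bellman equation, and (F2) gives $\|w(t)\|_{2+\alpha}\le C(1+\|z(t)\|_\alpha)$. By (F3) and Duhamel's formula,
$$\|z(t)\|_\alpha\le C+C\int_t^T(1+|\Lambda'|)(1+\|z(s)\|_\alpha)\,ds .$$
Hence $\|w(t)\|_{2+\alpha}\le C$.

**Step 3.** The coefficients of $\mathcal A^{u^\Lambda}$ are now bounded in $C_b^\alpha$. Differentiating (2.1) in $x$ and applying (F4) repeatedly bounds every $D^lw$. The equation then bounds $\partial_tD^lw$. A general $\Lambda$ is treated by mollification, which preserves $\mathcal V_B$. The Arzelà–Ascoli theorem allows us to pass to the limit in the time-integrated equation. ∎

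The feedback $u^\Lambda$ has bounded $x$-derivatives, so it generates a control in $\mathcal U$, denoted by the same symbol. Let $U_B\subset\operatorname{int}U$ be a compact convex set containing all values $\hat u(t,x,Dw^\Lambda,D^2w^\Lambda,\ell)$ with $\Lambda\in\mathcal V_B$ and $|\ell|\le B$. Put
$$\Gamma^u(t):=\mathbb E[\gamma(t,y^u_t,u_t)],\qquad \Gamma[\Lambda]:=\Gamma^{u^\Lambda}.$$
Itô's formula gives, for all $u\in\mathcal U$,

$$J(u)+(\Lambda,\Gamma^u)=w^\Lambda(0,y^0)+\mathbb E\int_0^TQ^\Lambda(t,y_t^u,u_t)\,dt.\tag{2.2}$$

Here $Q^\Lambda:=\partial_tw^\Lambda+\mathcal A^uw^\Lambda+f+\Lambda\cdot\gamma$ vanishes at $u=u^\Lambda(t,x)$ and satisfies

$$Q^\Lambda(t,x,u)\ge c|u-u^\Lambda(t,x)|^2 .\tag{2.3}$$

If $y$ is the state generated by $u^\Lambda$, then

$$\Gamma[\Lambda](t)=\Psi(t,\Lambda(t)),\qquad \Psi(t,\ell):=\mathbb E\big[\gamma\big(t,y_t,\hat u(t,y_t,Dw^\Lambda,D^2w^\Lambda,\ell)\big)\big].\tag{2.4}$$

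By Lemma 2.1 and Itô's formula, $\Psi$ is Lipschitz in $(t,\ell)$ for $|\ell|\le B$, uniformly in $\Lambda$.

The next theorem is the basis of the paper.

**Theorem 2.2.** *Let $s\in(0,T)$. For all $\Lambda,\tilde\Lambda\in\mathcal V_B$,*

$$\|u^\Lambda-u^{\tilde\Lambda}\|_{2,\infty}+\|\Gamma[\Lambda]-\Gamma[\tilde\Lambda]\|+|J(u^\Lambda)-J(u^{\tilde\Lambda})|\le C\|\Lambda-\tilde\Lambda\|,\tag{2.5}$$

$$-(\Gamma[\Lambda]-\Gamma[\tilde\Lambda],\Lambda-\tilde\Lambda)\ge c_s\|\Lambda-\tilde\Lambda\|^2_{L^2(s,T)},\tag{2.6}$$

*where $c_s>0$ depends only on $s$, $B$ and the data.*

*Proof.* We write $\delta$ for the difference of the two objects, and put $\omega(t)=\int_t^T|\delta\Lambda|$.

**Step 1.** Integrating the derivative of the minimized Hamiltonian along a segment gives
$$\partial_t\delta w+\bar a:D^2\delta w+\bar b\cdot D\delta w+\delta\Lambda\cdot\bar\gamma=0,\qquad\delta w(T)=0.$$
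The coefficients are averages of $a,b,\gamma$ at minimizers, so they have bounded $x$-derivatives and $\bar a\ge c_0I$. By (F4) and Duhamel's formula, $\|\delta w(t)\|_{2+\alpha}\le C\omega(t)$. Hence
$$\|\delta u(t)\|_\infty\le C(|\delta\Lambda(t)|+\omega(t)).$$
The standard stability estimate for stochastic differential equations gives $\sup_t\mathbb E|\delta y_t|^2\le C\|\delta u\|_{2,\infty}^2$, and (2.5) follows.

**Step 2.** Let $y$ be the state generated by $u^\Lambda$, and put $\zeta(t)^2=\mathbb E|\delta u(t,y_t)|^2$. By (2.2) and (2.3),
$$\delta J+(\Lambda,\delta\Gamma)\le0,\qquad \delta J+(\tilde\Lambda,\delta\Gamma)\ge c\int_0^T\zeta^2dt .$$
Subtracting gives

$$-(\delta\Gamma,\delta\Lambda)\ge c\int_0^T\zeta^2\,dt.\tag{2.7}$$

**Step 3.** We claim that

$$\mathbb E\Big[\min_{v\in U_B}|\partial_u(\theta\cdot\gamma)(t,y_t,v)|^2\Big]\ge c|\theta|^2,\qquad t\in[s,T].\tag{2.8}$$

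By (F5), the left side is at least the integral of this minimum against a fixed positive Gaussian weight that depends on $s$. That integral is continuous in $(t,\theta)$ and is positive for $\theta\neq0$ by Assumption 2.3. Compactness of $[s,T]\times\{|\theta|=1\}$ proves (2.8).

Both feedbacks are interior minimizers, so $\partial_uQ^\Lambda$ vanishes at $u^\Lambda$ and $\partial_uQ^{\tilde\Lambda}$ vanishes at $u^{\tilde\Lambda}$. Subtracting these identities and using Step 1, we obtain
$$|\partial_u(\delta\Lambda(t)\cdot\gamma)(t,x,u^\Lambda(t,x))|\le C|\delta u(t,x)|+C\omega(t).$$
Set $x=y_t$ and use (2.8). This gives $|\delta\Lambda(t)|\le C\zeta(t)+C\omega(t)$ on $[s,T)$. Gronwall's inequality, applied backward from $T$, yields $\|\delta\Lambda\|_{L^2(s,T)}\le C\|\zeta\|_{L^2(s,T)}$. Together with (2.7), this is (2.6). ∎

We now introduce multipliers. Let $\mathcal M$ be the space of pairs $\mu=(\nu,\lambda)$, where $\nu$ is an $\mathbb R^M$-valued measure on $[0,T]$ and $\lambda\in\mathbb R^M$. Put $|\mu|=|\nu|([0,T])+|\lambda|$ and
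$$\langle\mu,Z\rangle:=\int Z\cdot d\nu+\lambda\cdot\int_0^TZ\,dt,\qquad S(\mu):=\sup_{Z\in C([0,T];K)}\int Z\cdot d\nu+\sup_{z\in K_0}\lambda\cdot z .$$
The *integrated multiplier* $\Lambda_\mu\in\mathcal V_{C|\mu|}$ and the operator $\mathcal I$ are defined by
$$\Lambda_{\mu,i}(t):=\int_{(t,T]}\frac{(s-t)^{r_i-1}}{(r_i-1)!}\,\nu_i(ds)+\lambda_i\frac{(T-t)^{r_i}}{r_i!},\qquad(\mathcal I\Gamma)_i(s):=\int_0^s\frac{(s-t)^{r_i-1}}{(r_i-1)!}\,\Gamma_i(t)\,dt .$$
Let $\pi_i(t)=\sum_{l<r_i}g_i^l(0,y^0)t^l/l!$. The formulas of Itô, Taylor and Fubini give

$$G^u=\pi+\mathcal I\Gamma^u,\qquad\langle\mu,\mathcal I\Gamma\rangle=(\Lambda_\mu,\Gamma).\tag{2.9}$$

By (2.2), the Lagrangian $\mathcal L(u,\mu):=J(u)+\langle\mu,G^u\rangle-S(\mu)$ is minimized by $u^{\Lambda_\mu}$. Write $\Theta(\mu)$ for its minimum, $G[\mu]:=\pi+\mathcal I\Gamma[\Lambda_\mu]$ and $J_-:=T\inf f+\inf k$.

**Theorem 2.3.** *There is exactly one $\mu^*=(\nu^*,\lambda^*)\in\mathcal M$ such that*

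$$G^*:=G[\mu^*]\ \text{satisfies (1.3)},\qquad\langle\mu^*,G^*\rangle=S(\mu^*).\tag{2.10}$$

*It maximizes $\Theta$ and satisfies $|\mu^*|\le(J(\bar u)-J_-)/\eta$. The measure $\nu^*$ does not charge the times at which $G^*(t)\in\operatorname{int}K$. With $\Lambda^*:=\Lambda_{\mu^*}$, the feedback $u^*:=u^{\Lambda^*}$ generates the unique solution of (1.1)–(1.3).*

*Proof.* The function $\Theta$ is weak-$*$ upper semicontinuous, and $\Theta(0)\ge J_-$. Slater's condition gives $\Theta(\mu)\le J(\bar u)-\eta|\mu|$. Hence $\Theta$ has a maximizer, which obeys the stated bound.

More generally, let $\hat\mu$ maximize $\Theta$ on a convex set $\mathcal M'\ni0$. For $\mu\in\mathcal M'$ with $S(\mu)<\infty$, put $\mu_\epsilon=\hat\mu+\epsilon(\mu-\hat\mu)$, and let $u_\epsilon$ minimize $\mathcal L(\cdot,\mu_\epsilon)$. Then
$$\Theta(\mu_\epsilon)\le\Theta(\hat\mu)\le\mathcal L(u_\epsilon,\hat\mu)=\Theta(\mu_\epsilon)-\epsilon\langle\mu-\hat\mu,G[\mu_\epsilon]\rangle+S(\mu_\epsilon)-S(\hat\mu).$$
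Use the convexity of $S$, divide by $\epsilon$, and let $\epsilon\to0$ with the help of (2.5). We obtain

$$\langle\mu-\hat\mu,G[\hat\mu]\rangle\le S(\mu)-S(\hat\mu),\qquad\mu\in\mathcal M'.\tag{2.11}$$

For $\mathcal M'=\mathcal M$, the choices $\mu=0$ and $\mu=2\mu^*$ give the equality in (2.10). Hence $\langle\mu,G^*\rangle\le S(\mu)$ for every $\mu$, and separation gives (1.3).

Now let $\mu^*$ be any solution of (2.10). For each feasible $u$, (2.2) and (2.3) give
$$J(u)\ge\mathcal L(u,\mu^*)\ge J(u^*)+c\,\mathbb E\int_0^T|u_t-u^*(t,y^u_t)|^2dt .$$
Thus $u^*$ is optimal. It is the only optimal control, by pathwise uniqueness for the closed-loop equation.

Write $\nu^*=e|\nu^*|$ with $|e|=1$. By (2.10), $\int(Z-G^*)\cdot d\nu^*\le0$ for every continuous $K$-valued $Z$. Take $Z=G^*+\chi(z-G^*)$, with $\chi$ continuous, $0\le\chi\le1$, and $z$ in a countable dense subset of $K$. We find that, for $|\nu^*|$-a.e. $t$,

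$$e(t)\cdot(z-G^*(t))\le0\quad\text{for all }z\in K.\tag{2.12}$$

This proves the statement about $\operatorname{int}K$. In particular, $\nu^*$ vanishes near $t=0$.

Finally, two solutions of (2.10) generate the same control and hence the same $\Gamma$. By (2.6) their integrated multipliers agree on $(0,T)$. Since $\nu$ vanishes near $0$, the function $\Lambda_\mu$ determines first $\lambda$ and then $\nu$. ∎

**Theorem 2.4.** *If $r_1=\dots=r_M=1$, then $\nu^*$ has a bounded density on $[0,T)$, and $u^*$ is Lipschitz on $[0,T)\times\mathbb R^d$.*

*Proof.* We omit the stars and write $\Gamma=G'=\Psi(t,\Lambda(t))$. Choose $s_0>0$ such that $\nu$ vanishes on $[0,2s_0]$. Differentiating the stationarity condition for $\hat u$ and using (2.8) gives
$$\partial_\ell\Psi=-\mathbb E\big[\partial_u\gamma\,\big(\partial_u^2(\mathcal H+\ell\cdot\gamma)\big)^{-1}\partial_u\gamma^\top\big]\le-cI,\qquad t\ge s_0 .$$
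The increments $\delta\Gamma,\delta\Lambda$ over an interval of length $\delta t$ in $[s_0,T)$ therefore satisfy

$$-\delta\Gamma\cdot\delta\Lambda\ge c|\delta\Lambda|^2-C\,\delta t\,|\delta\Lambda|,\qquad|\delta\Gamma|\le C(\delta t+|\delta\Lambda|).\tag{2.13}$$

By (2.12), for $|\nu|$-a.e. $t<T$ the function $e(t)\cdot G(\cdot)$ has a maximum at $t$. Hence $e(t)\cdot\Gamma(t-)\ge0\ge e(t)\cdot\Gamma(t)$. At an atom, (2.13) would give $(\Gamma(t)-\Gamma(t-))\cdot\nu(\{t\})>0$, a contradiction. So $\nu$ has no atoms in $[0,T)$, and $\Gamma$ is continuous there. At the maximum we then have $e(t)\cdot\Gamma(t)=0$, and $e(t)\cdot\Gamma(t')\le0$ along a sequence $t'\downarrow t$.

Use the continuous, strictly increasing variable $s=t+|\nu|([0,t])$, and denote $d/ds$ by a dot. The functions $t,\Lambda,\Gamma$ are Lipschitz in $s$, and $\dot\Lambda=-(1-\dot t)e-\dot t\lambda$. The preceding paragraph shows that $(1-\dot t)\,e\cdot\dot\Gamma\le0$ almost everywhere. By (2.13),
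$$c|\dot\Lambda|^2-C\dot t\,|\dot\Lambda|\le-\dot\Gamma\cdot\dot\Lambda\le\dot t\,\lambda\cdot\dot\Gamma\le C\dot t\,(\dot t+|\dot\Lambda|).$$
Thus $|\dot\Lambda|\le C\dot t$, so $\Lambda$ is Lipschitz in $t$. Both assertions follow, the second by Lemma 2.1. ∎

## 3 Gradient projection method and temporal discretization for the multiplier

### 3.1 Gradient projection method

We fix the following parameters, in this order. None of them depends on the mesh.

1. Take $R\ge4(J(\bar u)-J_-+1)/\eta$. Choose $B$ such that $\Lambda_\mu\in\mathcal V_B$ whenever $|\nu_i|([0,T])\le R$ and $|\lambda_i|\le R$ for all $i$.
2. Take a compact convex set $U'$ with $U_B\subset U'\subset\operatorname{int}U$.
3. Take $\tau\in(0,T/2)$ so small that, whenever $\|\Gamma\|_\infty\le1+\sup_{u\in U'}\|\gamma(\cdot,\cdot,u)\|_\infty$,

$$|\pi(t)+\mathcal I\Gamma(t)-g(0,y^0)|\le\eta/4,\qquad t\le2\tau.\tag{3.1}$$

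Let $\mathcal M_{R,\tau}$ consist of the multipliers that obey the bounds in item 1 and whose measure $\nu$ vanishes on $[0,\tau)$. By Theorem 2.3 and (3.1), $\mu^*\in\mathcal M_{R,\tau}$ and $\nu^*$ vanishes on $[0,2\tau]$.

For two elements of $\mathcal M_{R,\tau}$, the difference $\delta\Lambda_i$ is a polynomial on $[0,\tau)$ with leading term $\delta\lambda_i(-t)^{r_i}/r_i!$. Hence $\|\delta\Lambda\|+|\delta\lambda|\le C\|\delta\Lambda\|_{L^2(\tau/2,T)}$. Theorem 2.2 now gives constants $c_*,C_*>0$ such that, on $\mathcal M_{R,\tau}$,

$$-(\delta\Gamma,\delta\Lambda)\ge c_*\|\delta\Lambda\|^2,\qquad\|\delta\Gamma\|\le C_*\|\delta\Lambda\|,\qquad|\delta\lambda|\le C\|\delta\Lambda\|.\tag{3.2}$$

Fix a step size $0<\rho<2c_*/C_*^2$, and put $q:=(1-2\rho c_*+\rho^2C_*^2)^{1/2}<1$.

Let $\mathcal M'\ni0$ be a weak-$*$ closed convex subset of $\mathcal M_{R,\tau}$. Given $\mu^j\in\mathcal M'$, write $\Lambda^j=\Lambda_{\mu^j}$ and let $\Gamma^j$ be an approximation of $\Gamma[\Lambda^j]$. The next iterate is

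$$\mu^{j+1}=\operatorname*{argmin}_{\mu\in\mathcal M'}\Big\{\frac1{2\rho}\|\Lambda_\mu-\Lambda^j\|^2-\langle\mu,\pi+\mathcal I\Gamma^j\rangle+S(\mu)\Big\}.\tag{3.3}$$

The minimizer exists by weak-$*$ compactness. It is unique because $\mu\mapsto\Lambda_\mu$ is injective on $\mathcal M_{R,\tau}$.

**Theorem 3.1.** *Let $\hat\mu$ maximize $\Theta$ on $\mathcal M'$, and put $\hat\Lambda=\Lambda_{\hat\mu}$. If $\|\Gamma^j-\Gamma[\Lambda^j]\|\le\varepsilon$ for all $j$, then for every $\mu^0\in\mathcal M'$,*
$$\|\Lambda^j-\hat\Lambda\|\le q^j\|\Lambda^0-\hat\Lambda\|+\frac{\rho\,\varepsilon}{1-q}.$$

*Proof.* Put $E^j=\Lambda^j-\hat\Lambda$. Test the variational inequality of (3.3) with $\hat\mu$, test (2.11) with $\mu^{j+1}$, and add. The terms containing $S$ and $\pi$ cancel, and (2.9) gives
$$\|E^{j+1}\|^2\le\big(E^j+\rho(\Gamma^j-\Gamma[\hat\Lambda]),E^{j+1}\big).$$
By (3.2), $\|E^j+\rho(\Gamma[\Lambda^j]-\Gamma[\hat\Lambda])\|\le q\|E^j\|$. Thus $\|E^{j+1}\|\le q\|E^j\|+\rho\varepsilon$, and the claim follows by induction. ∎

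### 3.2 Temporal discretization for the multiplier

Let $h=T/N\le\tau$ and $t_n=nh$, and call $[t_n,t_{n+1})$ a cell. From now on $\mathcal M'$ is the finite-dimensional set
$$\mathcal M_N:=\Big\{(\nu,\lambda)\in\mathcal M_{R,\tau}:\ \nu=\sum_n\nu_n\delta_{t_n}\Big\}.$$
On this set $S(\mu)=\sum_n\sup_{z\in K}\nu_n\cdot z+\sup_{z\in K_0}\lambda\cdot z$. Moreover, $\Lambda_\mu$ is Lipschitz on each cell, with a constant independent of $N$.

The following estimate is in the spirit of Falk [9]. It uses no regularity of $\nu^*$.

**Theorem 3.2.** *A maximizer $\hat\mu$ of $\Theta$ on $\mathcal M_N$ satisfies $\|\hat\Lambda-\Lambda^*\|\le Ch$.*

*Proof.* Let $I_h$ denote piecewise linear interpolation. Define $\bar\mu=(\bar\nu,\lambda^*)$ by $\int Z\cdot d\bar\nu=\int I_hZ\cdot d\nu^*$. Then $\bar\mu\in\mathcal M_N$. Since $I_h$ preserves $K$-valued functions, $S(\bar\mu)\le S(\mu^*)$.

Put $\hat G=G[\hat\mu]$. Test (2.11) for $\mu^*$ with $\hat\mu$, test it for $\hat\mu$ with $\bar\mu$, and add. With (3.2) this gives
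$$c_*\|\hat\Lambda-\Lambda^*\|^2\le\langle\hat\mu-\mu^*,G^*-\hat G\rangle\le\langle\mu^*-\bar\mu,\hat G\rangle=\int(\hat G-I_h\hat G)\cdot d\nu^* .$$
By (2.4), $\Gamma[\hat\Lambda]$ is uniformly Lipschitz on each cell, and so is $\hat G'$. Hence $\|\hat G-I_h\hat G\|_\infty\le Ch^2$. ∎

**Remark 3.3.** For a single integral constraint, with $K=\mathbb R$ and $K_0=(-\infty,\delta]$, step (3.3) is explicit. It projects
$$\lambda^j+\rho\,\|\psi\|^{-2}\Big(\int_0^T(\pi+\mathcal I\Gamma^j)\,dt-\delta\Big),\qquad\psi(t)=\frac{(T-t)^{r_1}}{r_1!},$$
onto $[0,R]$. For first order constraints with $K=(-\infty,0]^M$ and $K_0=\mathbb R^M$, each $\Lambda_i$ is a nonincreasing step function. The step is then a weighted isotonic regression followed by truncation, which costs $O(N)$ operations per constraint [2].

## 4 Fully discrete iterative scheme and error estimates

### 4.1 Fully discrete iterative scheme

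We replace (1.2) by a controlled Markov chain $Y_n$, with $Y_0=y^0$, actions in $U'$ and transition operators $P_n^u$. We require two properties.

- **(S1)** $P_n^u\phi(x)=\phi(x)+h\mathcal A^u\phi(t_n,x)+h^2\mathcal R_n\phi(x,u)$. The $(x,u)$-derivatives of $\mathcal R_n\phi$ of order at most $l$ are bounded by $C_l\sum_{i=1}^{l+4}\|D^i\phi\|_\infty$.
- **(S2)** $|P_n^u\phi(x)-P^v_n\phi(x)|\le C|u-v|\,\|\phi\|_\infty$.

The *Euler scheme* $Y_{n+1}=Y_n+hb+\sigma\,(W_{t_{n+1}}-W_{t_n})$ has both properties. Property (S1) follows by applying Itô's formula twice with frozen coefficients. Property (S2) follows from Pinsker's inequality for two Gaussian laws, since $a\ge c_0I$.

A *lattice scheme* in the manner of [19, 20] also discretizes space. There are a finite symmetric set $\Xi\subset\mathbb Z^d\setminus\{0\}$ and weights $p_\xi=p_{-\xi}\ge0$, smooth functions of $a$, such that
$$2a=\sum_{\xi\in\Xi}p_\xi\,\xi\xi^\top,\qquad p_\xi\ge c_0/2\ \text{ for all }\xi\in\mathbb Z^d\text{ with }|\xi|=1 .$$
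Indeed, every positive definite matrix is a strictly positive combination of finitely many matrices $\xi\xi^\top$ that span the symmetric matrices. The coefficients extend affinely to a neighbourhood. Apply this to the range of $2a-c_0I$, use a partition of unity, add $c_0I$ and symmetrize.

Let the chain jump by $L\sqrt h\,\xi$ with probability
$$L^{-2}p_\xi+\frac{\sqrt h}{2L}\,(b\cdot\xi)\,\mathbf 1_{|\xi|=1},$$
and stay in place otherwise. These are probabilities for a fixed large $L$ and small $h$. The first two moments of the jump are $hb$ and $2ha$, and the next two are $O(h^2)$. Taylor's formula gives (S1), and (S2) is immediate. Only $O(N^d)$ states are reachable at each step.

For any such chain define
$$\gamma_n(x,u):=h^{-1}\big(P_n^u[\bar g(t_{n+1},\cdot)](x)-\bar g(t_n,x)\big).$$
By (S1), $\gamma_n=\gamma(t_n,\cdot,\cdot)+O(h)$, together with all derivatives. For a nonanticipating policy $v=(v_n)$, let $\Gamma_N^v$ be the step function with values $\mathbb E[\gamma_n(Y_n,v_n)]$. Put
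$$G_N^v:=\pi+\mathcal I\Gamma^v_N,\qquad J_N(v):=\mathbb E\Big[h\sum_{n<N}f(t_n,Y_n,v_n)+k(Y_N)\Big].$$
If $r_i=1$, the $i$-th component of $G^v_N(t_n)$ is simply $\mathbb E[g_i(t_n,Y_n)]$.

For a step function with values $\Lambda_n$, the quantity $J_N+(\Lambda,\Gamma_N)$ is minimized by the recursion

$$V_N=k,\qquad V_n(x)=\min_{u\in U'}\big\{hf(t_n,x,u)+h\Lambda_n\cdot\gamma_n(x,u)+P_n^uV_{n+1}(x)\big\}.\tag{4.1}$$

**Algorithm 1 (gradient projection).** Choose any $\mu^0\in\mathcal M_N$. For $j=0,1,\dots$:

1. Let $\bar\Lambda^j$ be the step function of cell averages of $\Lambda^j$.
2. Solve (4.1) with $\bar\Lambda^j$, and let $v^j=(v_n^j(x))$ be any measurable choice of minimizers.
3. Propagate the law of $Y$ under $v^j$, and set $\Gamma^j=\Gamma_N^{v^j}$.
4. Compute $\mu^{j+1}$ from (3.3).

The iteration needs (4.1) only at reachable states, but the recursion defines $v^j_n$ at every $x$. We regard $v^j$ as constant in $t$ on each cell. The *held control* $\tilde u^j\in\mathcal U$ applies $v_n^j(y_{t_n})$ to the true system (1.2) on $[t_n,t_{n+1})$.

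### 4.2 Error estimates

Throughout this subsection $h$ is sufficiently small. In the next two lemmas, $\Lambda\in\mathcal V_B$ is a step function on the grid, $w=w^\Lambda$ and $u_n=u^\Lambda(t_n,\cdot)$. By differentiating (2.1), we see that all $(t,x)$-derivatives of $w$ and $u^\Lambda$ are bounded on each cell, uniformly in $N$ and $\Lambda$.

An $O(h)$ error in the value would give only $O(h^{1/2})$ for the control. We therefore add a corrector, as in the error expansions of Talay and Tubaro [23].

**Lemma 4.1.** *Every minimizer $v$ in (4.1) satisfies $|v-u_n(x)|\le Ch$.*

*Proof.* Write $F_n=f(t_n,\cdot,\cdot)+\Lambda_n\cdot\gamma_n$ and $w_n=w(t_n)$. By (S1) and Taylor's formula in $t$,
$$hF_n+P_n^uw_{n+1}-w_n=hQ^\Lambda(t_n,x,u)+h^2\chi_n(x,u),$$
where $\chi_n$ and all its derivatives are uniformly bounded. Let $z$ be the continuous solution of
$$\partial_tz+\mathcal A^{u^\Lambda}z+\chi_n(x,u_n(x))=0\ \text{ on }[t_n,t_{n+1}),\qquad z(T)=0 .$$
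By (F4) and the equation, all derivatives of $z$ are uniformly bounded on each cell. With $z_n=z(t_n)$, property (S1) gives
$$P_n^uz_{n+1}-z_n=h\big[(\mathcal A^u-\mathcal A^{u_n})z_n-\chi_n(x,u_n)\big]+O(h^2).$$

Put $\tilde V_n=w_n+hz_n$ and $Q_n(x,u)=hF_n+P_n^u\tilde V_{n+1}-\tilde V_n$. The two expansions yield
$$Q_n(x,u)=hQ^\Lambda(t_n,x,u)+O(h^2|u-u_n|)+O(h^3).$$
By (2.3) and Young's inequality,

$$|Q_n(x,u_n)|\le Ch^3,\qquad Q_n(x,u)\ge ch|u-u_n|^2-Ch^3.\tag{4.2}$$

In particular $\min_uQ_n=O(h^3)$. Since $\tilde V_N=V_N$, backward induction gives $\|V_n-\tilde V_n\|_\infty\le Ch^2$.

If $v$ minimizes (4.1), comparison with $u_n(x)$ and (S2) give
$$Q_n(x,v)-Q_n(x,u_n)\le(P_n^{u_n}-P_n^v)(V_{n+1}-\tilde V_{n+1})(x)\le Ch^2|v-u_n|.$$
With (4.2), this yields $|v-u_n|^2\le Ch|v-u_n|+Ch^2$. ∎

**Lemma 4.2.** *If a policy $v$ satisfies $|v_n-u_n(Y_n)|\le Ch$ almost surely, then*
$$\|\Gamma^v_N-\Gamma[\Lambda]\|_\infty+|J_N(v)-J(u^\Lambda)|\le Ch .$$
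*The same bound holds for $\Gamma^{\tilde u}$ and $J(\tilde u)$ if $\tilde u$ holds on each cell a value $v_n$ with $|v_n-u_n(y^{\tilde u}_{t_n})|\le Ch$.*

*Proof.* For $\phi\in C_b^\infty$, let $\zeta$ solve $\partial_t\zeta+\mathcal A^{u^\Lambda}\zeta=0$ with $\zeta(t_l)=\phi$. Its derivatives are again uniformly bounded on each cell. By (S1),
$$P_n^{v_n}\zeta(t_{n+1},Y_n)-\zeta(t_n,Y_n)=h(\mathcal A^{v_n}-\mathcal A^{u_n})\zeta(t_n,Y_n)+O(h^2)=O(h^2).$$
Summing gives $|\mathbb E\phi(Y_l)-\mathbb E\phi(y_{t_l})|\le Ch$, where $y$ is generated by $u^\Lambda$. Apply this to $\gamma(t_l,\cdot,u_l)$, to $f(t_l,\cdot,u_l)$ and to $k$. The exact expectations of $\gamma$ and $f$ are Lipschitz on each cell, so the first claim follows.

For a held control, Itô's formula applied twice on a cell gives the same one-step expansion. It also shows that the expectations of $\gamma$ and $f$ vary by $O(h)$ on the cell. The argument is otherwise unchanged. ∎

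**Theorem 4.3.** *Let Assumptions 2.1–2.4 hold, let $R,U',\tau,\rho$ be chosen as in Section 3.1, and let the chain satisfy (S1) and (S2). For all small $h$, all $\mu^0\in\mathcal M_N$ and all $j\ge0$, Algorithm 1 satisfies*

$$\|v^j-u^*\|_{2,\infty}+\|\Lambda^j-\Lambda^*\|+|\lambda^j-\lambda^*|\le C(q^j+h),\tag{4.3}$$

$$|J_N(v^j)-J(u^*)|+\|G_N^{v^j}-G^*\|_\infty+|J(\tilde u^j)-J(u^*)|+\|G^{\tilde u^j}-G^*\|_\infty\le C(q^j+h).\tag{4.4}$$

*The constants $C$ and $q<1$ are independent of $h$, $j$ and $\mu^0$.*

*Proof.* Averaging over cells preserves $\mathcal V_B$, and $\|\bar\Lambda^j-\Lambda^j\|_\infty\le Ch$. Lemmas 4.1 and 4.2 and estimate (2.5) give
$$\|\Gamma^j-\Gamma[\Lambda^j]\|\le\|\Gamma^j-\Gamma[\bar\Lambda^j]\|+C\|\bar\Lambda^j-\Lambda^j\|\le Ch .$$
Theorems 3.1 and 3.2 then give $\|\Lambda^j-\Lambda^*\|\le C(q^j+h)$, and (3.2) bounds $\lambda^j-\lambda^*$.

By Lemma 4.1, $v^j$ is uniformly within $Ch$ of $u^{\bar\Lambda^j}$. By (2.5), $\|u^{\bar\Lambda^j}-u^*\|_{2,\infty}\le C(q^j+h)$. This proves (4.3). Estimate (4.4) follows in the same way from Lemma 4.2, (2.5) and (2.9). ∎

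For $\beta>0$, let $K^\beta$ be the set of points whose closed $\beta$-ball lies in $K$, and define $K_0^\beta$ likewise.

**Corollary 4.4.** *In the setting of Theorem 4.3 there is a constant $C_1$ with the following property. Run Algorithm 1 with $K^\beta$ and $K_0^\beta$, where $\beta=C_1h$, until $q^j\le h$. Then $\tilde u^j$ satisfies (1.3) exactly, and $0\le J(\tilde u^j)-J(u^*)\le Ch$.*

*Proof.* For $\beta\le\eta/2$, the tightened problem satisfies Slater's condition with $\eta/2$. By the choice of $R$ and by (3.1), its multiplier $\mu^\beta$ lies in $\mathcal M_{R,\tau}$ and its measure vanishes on $[0,2\tau]$. Thus Theorem 4.3 applies with constants independent of $\beta$. For $C_1$ large enough, (4.4) shows that $\tilde u^j$ satisfies (1.3).

With $\theta=\beta/\eta$, the function $(1-\theta)G^*+\theta G^{\bar u}$ satisfies the tightened constraints. If $\mathcal L^\beta$ is the tightened Lagrangian, the tightened optimal value is therefore at most
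$$(1-\theta)\mathcal L^\beta(u^*,\mu^\beta)+\theta\mathcal L^\beta(\bar u,\mu^\beta)\le(1-\theta)J(u^*)+\theta J(\bar u)\le J(u^*)+C\beta .$$
Now apply (4.4) once more. ∎

Finally, consider the discretized constrained problem over randomized nonanticipating $U'$-valued policies:

$$\min_vJ_N(v)\quad\text{subject to}\quad G_N^v(t_n)\in K\ \ (0\le n\le N),\qquad\int_0^TG_N^v\,dt\in K_0.\tag{4.5}$$

For first order constraints and the Euler chain, this is the usual Euler discretization with the trapezoidal rule.

**Corollary 4.5.** *In the setting of Theorem 4.3, problem (4.5) has a solution and a Lagrange multiplier. Every solution $v$ and every multiplier $\mu^N=(\nu^N,\lambda^N)$ satisfy*
$$|J_N(v)-J(u^*)|+\|\Lambda_{\mu^N}-\Lambda^*\|+|\lambda^N-\lambda^*|+\Big(\sum_n\int_{t_n}^{t_{n+1}}\mathbb E|v_n-u^*(t,Y_n)|^2dt\Big)^{1/2}\le Ch .$$

*Proof.* The set of attainable pairs $(J_N,\Gamma_N)$ is convex, because policies can be mixed. It is compact, because the laws of $(Y_n,v_n)_n$ are tight and the transition kernels are weakly continuous.

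Apply (4.4) to the problem tightened by $\eta/2$. This gives a policy that is feasible for (4.5) with margin $\eta/4$ and has cost at most $J(\bar u)+1$. Hence (4.5) has a solution. Finite-dimensional convex duality gives multipliers, and each satisfies $\frac\eta4|\mu^N|\le J(\bar u)+1-J_-$. By (3.1) and complementarity, $\nu^N$ vanishes on $[0,2\tau]$. Thus $\mu^N\in\mathcal M_N$.

A solution $v$ minimizes the discrete Lagrangian. Its actions are therefore almost surely minimizers in (4.1), with the cell averages of $\Lambda_{\mu^N}$. Lemmas 4.1 and 4.2 and (2.5) give $\|\Gamma_N^v-\Gamma[\Lambda_{\mu^N}]\|\le Ch$. Feasibility and complementarity give
$$\langle\mu-\mu^N,G_N^v\rangle\le S(\mu)-S(\mu^N),\qquad\mu\in\mathcal M_N .$$
So the constant sequence $\mu^j=\mu^N$ solves (3.3) with $\Gamma^j=\Gamma_N^v$. Theorems 3.1 and 3.2 yield $\|\Lambda_{\mu^N}-\Lambda^*\|\le Ch$. The other bounds follow as in Theorem 4.3. ∎

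## 5 Examples

The examples below are analytical, and no computations are reported.

**Example 5.1 (sharpness).** Let $T=1$, $dy=u\,dt+dW$, $y^0=0$, $U=\mathbb R$, $f=u^2/2$ and $k=0$. Take
$$g=2t-t^2-\tfrac14-x,\qquad K=(-\infty,0],\qquad K_0=\mathbb R .$$
All assumptions hold, with $\bar u=2$, and $u^\Lambda=\Lambda$. The system (2.10) is solved by
$$u^*=\Lambda^*=\min\{1,2-2t\},\qquad\nu^*=2\cdot\mathbf 1_{[1/2,1]}\,dt,\qquad G^*(t)=-\big(\tfrac12-t\big)_+^2 .$$
On each of the $\lfloor N/2\rfloor$ cells in $[\frac12,1]$, the squared $L^2$ distance from $\Lambda^*$ to the constants is $h^3/3$. The order $h$ in (4.3) therefore cannot be improved for the control or for the integrated multiplier.

**Example 5.2 (controlled variance and many constraints).** Let $d=1$, $U=\mathbb R\times[-1,1]$, $b=b_0(t,x)+u_1$ and $\sigma^2=2+u_2$. Take
$$f=f_0(t,x)+\tfrac12u_1^2+(1+u_2)\log(1+u_2)+(1-u_2)\log(1-u_2),$$
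where $b_0,f_0,k\in C_b^\infty$ are arbitrary. The Hamiltonian is strongly convex in $u$, with minimizer $(-p,-\tanh(A/4))$. The functions $g_i=\cos(ix)$, $1\le i\le M$, satisfy Assumption 2.3 for every $M$. All results apply to any closed convex sets $K,K_0$ for which Slater's condition holds.

**Example 5.3 (a second order constraint).** Let $dy^1=\sin(y^2)\,dt+dW^1$ and $dy^2=u\,dt+dW^2$, with $U=\mathbb R$, $f=u^2/2$, $k\in C_b^\infty$ and $g=x_1$. Then $r_1=2$ and $\partial_u\gamma=\cos x_2$. This coefficient vanishes on infinitely many lines, but Assumption 2.3 holds. Theorem 4.3 thus applies under Slater's condition.

**Example 5.4 (the role of adapted controls).** Keep the dynamics and cost of Example 5.1, and impose only
$$\int_0^1\mathbb E[\cos y_t]\,dt\le\delta,\qquad0<\delta<\int_0^1e^{-t/2}\,dt .$$
A large constant control is strictly feasible, so all assumptions hold. For deterministic $u$ we have $\mathbb E[\cos y_t]=e^{-t/2}\cos\int_0^tu\,ds$. A best deterministic control exists by weak compactness. It is nonzero, and its negative is equally good. Uniqueness therefore fails within the deterministic class. By Theorem 2.3, the unique adapted optimum has strictly smaller cost.

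## 6 Conclusion

Under Assumptions 2.1–2.4, nondegenerate noise makes the dual of a nonconvex state-constrained SOCP strongly concave in the integrated multiplier. This yields uniqueness, regularity of the multiplier for first order constraints, and a gradient projection method with global mesh-independent linear convergence and sharp first order accuracy. The proofs use uniform ellipticity, boundedness of the coefficients in the state, and interior minimizers of the Hamiltonian. Degenerate noise, active control constraints and almost sure state constraints are not covered.
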